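\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\title{On the Cost of Soft Balance in Sampling Redistricting Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charikar, Liu, Liu and Vuong favor balanced redistricting plans by weighting each $k$-component spanning forest by the $c$-th power of the product of its component sizes. For $c\ge1$ they sample from this distribution in time $n^{O(ck)}$. We show that the exponent $ck$ cannot be lowered but the base can. Under randomized Gap-ETH, sampling on general graphs needs time $2^{\Omega(ck)}$, for every fixed $k\ge2$ and for every fixed large $c$. Time $2^{O(ck)}n^{O(k)}$ suffices on every connected graph. Unconditionally, their Markov chain needs $2^{\Omega(ck)}$ steps on some graphs once $c$ exceeds a constant, and on induced subgraphs of $\Z^2$ once $c$ exceeds a constant times $k\log k$. For $c\ge2$ it always mixes in $(2^cn)^{O(k\log c)}$ steps.
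\end{abstract}

\section{Introduction}

A redistricting plan divides a graph of geographic units into $k$ connected districts of nearly equal size. A common way to audit a plan is to compare it with random plans, drawn with probability proportional to the product of the numbers of spanning trees of their districts \cite{DDS}. Without a balance requirement this distribution is easy to sample \cite{CLLV}. With exact balance, even finding one plan is NP-hard \cite{DF}.

Charikar, Liu, Liu and Vuong \cite{CLLV} proposed a family of distributions between these extremes, together with a Markov chain for it. Throughout, $G$ is a connected simple graph with $n$ vertices and $m$ edges, and $2\le k\le n$. A \emph{$k$-forest} is a spanning forest with $k$ components.

\begin{definition}[$c$-biased spanning tree distribution \cite{CLLV}]
For a $k$-forest $F$ with components $P_1,\dots,P_k$, let $X(F)=\prod_i|P_i|$, where $|P_i|$ counts vertices. For $c\ge0$, let
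\[
\pi(F)=X(F)^c/Z_c,\qquad Z_c=\sum_F X(F)^c .
\]
The distribution $\mu^c_{G,k}$ is the law of the vertex partition of $F\sim\pi$.
\end{definition}

Sampling from $\pi$ and from $\mu^c_{G,k}$ are equivalent tasks, because we recover $F$ by drawing a uniform spanning tree of each district.

\begin{definition}[Up-down walk]
From a $k$-forest $F$, pick a uniform edge $e\notin F$. Move to a $k$-forest $F'\subseteq F+e$ chosen with probability proportional to $X(F')^c$.
\end{definition}

It is shown in \cite{CLLV} that this walk mixes in $O(m\log m)$ steps for $c\le1$, and in
\begin{equation}\label{eq:old}
O\big(m\,(n/k)^{3k(c-1)}(n+c)\log m\big)
\end{equation}
steps for $c>1$. Good balance calls for large $c$, and the experiments there use $c=20$. The bound \eqref{eq:old} leaves two questions.

\begin{question}\label{q:walk}
Does the up-down walk mix in time polynomial in $n$ and $c$? If not, how far is \eqref{eq:old} from the truth?
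\end{question}

\begin{question}\label{q:alg}
How strong a bias can any polynomial-time sampler handle?
\end{question}

The walk does not mix in polynomial time. For every $k\ge2$ we construct an induced subgraph of $\Z^2$ on which it needs $2^{\Omega(ck)}$ steps once $c$ exceeds a constant times $k\log k$ (Theorem~\ref{thm:grid}). On general graphs the same bound holds as soon as $c$ exceeds an absolute constant $c_0$ (Theorem~\ref{thm:general}). For fixed $c\ge c_0$, that bound is exponential in the number of vertices.

On general graphs, other algorithms face the same barrier (Theorem~\ref{thm:hard}). For each fixed rational $c\ge c_0$, sampling is NP-hard when $k$ is part of the input. Under randomized Gap-ETH there is a constant $\delta>0$ such that no sampler runs in time $2^{\delta ck}\poly(n)$, whether we fix any $k\ge2$ or any rational $c\ge c_0$.

These lower bounds have base $2$ where \eqref{eq:old} has base $n/k$, and we show that a constant base is the right one. On every connected graph we sample in time $(2^cn)^{O(k)}$ (Theorem~\ref{thm:alg}). This settles Question~\ref{q:alg} for general graphs and a constant number of districts. \emph{A bias $c=O(\log n)$ can be handled in polynomial time, and under randomized Gap-ETH a bias $\omega(\log n)$ cannot.} For constant $k$, the bound \eqref{eq:old} is polynomial only when $c=O(1)$.

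Finally, the walk itself comes within a factor $\log c$ of our sampler in the exponent. For $c\ge2$ it mixes in $(2^cn)^{O(k\log c)}$ steps on every connected graph (Theorem~\ref{thm:mix}). In particular, the exponent of $n$ in \eqref{eq:old} drops from $\Theta(kc)$ to $O(k\log c)$.

Some gaps remain. Our constant $c_0$ is very large. The instances in Theorems~\ref{thm:general} and~\ref{thm:hard} have unbounded degree and need not be planar. We also do not know whether the factor $n^{O(k)}$ in the sampler, or the factor $\log c$ for the walk, is necessary.

\paragraph{Related work}
We know of no published improvement of \eqref{eq:old} for large $c$. The closest results are the following.
\begin{itemize}
\item Cannon, Pegden and Tucker-Foltz \cite{CPT} proved the conjecture of \cite{CLLV} that, for constant $k$, an inverse polynomial fraction of the $k$-forests of a grid is balanced. Gillman, Platnick and Randall \cite{GPR} proved the analogue for dense random graphs, and gave planar graphs where the fraction is exponentially small. Our upper bounds need no assumption on this fraction.
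\item Known obstructions concern hard balance constraints. They include the slow mixing of ReCom \cite{CLLV} and a grid subgraph on which the balanced up-down walk is reducible \cite{BUD}. The theorem of Dyer and Frieze \cite{DF} gives hardness for $\mu^c_{G,k}$ when $c$ is a large polynomial in $n$, since the bias then enforces exact balance.
\item The weight $X(F)$ is the Gram determinant of the signed incidence vectors of the edges of $F$. Thus $\pi$ is an exponentiated determinantal process of fixed size. Ohsaka \cite{Oh} proved hardness for exponentiated determinantal processes with large constant exponents and general kernels. Here the kernel must come from an unweighted graph.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:grid} gives the grid example, and Section~\ref{sec:hard} proves the lower bounds for general graphs. Section~\ref{sec:alg} gives the sampler, and Section~\ref{sec:mix} bounds the mixing time of the walk.

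\section{Preliminaries}\label{sec:prelim}

We identify spanning forests with their edge sets. We write $F\sim F'$ if $F'$ arises from $F$ by a \emph{swap}, which adds one edge and removes another. In a connected graph, any $j$ vertex-disjoint subtrees extend to a $j$-forest with one of them in each component.

\subsection{Markov chains and mixing time}

The mixing time $\tmix$ is the number of steps needed to come within total variation distance $1/4$ of stationarity from every start. The up-down walk is irreducible and reversible with respect to $\pi$.

\begin{lemma}[{\cite[Theorems 7.4 and 12.4]{LP}}]\label{lem:mc}
Let $P$ be an irreducible reversible chain with stationary distribution $\pi$.
\begin{enumerate}
\item[(a)] Suppose the states are partitioned into nonempty sets $\Omega_+,\Omega_0,\Omega_-$, with no transition between $\Omega_+$ and $\Omega_-$. Then $\tmix\ge\min\{\pi(\Omega_+),\pi(\Omega_-)\}/(4\pi(\Omega_0))$.
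\item[(b)] Suppose $P$ has no negative eigenvalue and $\Var_\pi g\le\lambda\langle g,(I-P)g\rangle_\pi$ for all $g$. Then $\tmix\le\lceil\lambda\ln(4/\min_x\pi(x))\rceil$.
\end{enumerate}
\end{lemma}

\subsection{Uniform spanning trees}

Let $\tau$ be the number of spanning trees of $G$, and let $T$ be a uniform one. For an edge set $W$, put $p(W)=\Pr[W\subseteq T]$.

\begin{lemma}\label{lem:ust}
The following hold in every connected multigraph.
\begin{enumerate}
\item[(a)] If $W$ and $W'$ are disjoint edge sets, then $p(W\cup W')\le p(W)p(W')$.
\item[(b)] Let $e$ be an edge that is not a loop, and let $T^+$ be uniform among the spanning trees containing $e$. Then $T$ and $T^+$ can be coupled so that $T^+\subseteq T+e$.
\item[(c)] Every function $f$ satisfies $\Var f(T)\le\frac n\tau\sum_{T\sim T'}(f(T)-f(T'))^2$.
\end{enumerate}
\end{lemma}

Parts (a) and (b) follow from the negative association theorem of Feder and Mihail \cite{FM}, together with Strassen's theorem for (b); see \cite[Chapters 4 and 10]{LyP}. Part (c) holds because the basis exchange walk of a rank $r$ matroid has spectral gap at least $1/r$ \cite{ALOV}. Conditioning on $W\subseteq T$ amounts to contracting $W$, so the lemma also applies after such conditioning.

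\subsection{Complexity assumptions}

In \emph{Gap-3SAT$(\epsilon,\Delta_0)$} we are given a 3-CNF formula with $\ell$ clauses, in which each variable occurs in at most $\Delta_0$ clauses. We must decide whether it is satisfiable or every assignment satisfies fewer than $(1-\epsilon)\ell$ clauses. By the PCP theorem this is NP-hard for some constants $\epsilon,\Delta_0$ (see \cite[Theorem 6]{DM}).

\emph{Gap-ETH}, due to Dinur and to Manurangsi and Raghavendra, asserts that for some constants $\epsilon,\Delta_0,\delta_0>0$ the problem has no $O(2^{\delta_0\ell})$-time algorithm (see \cite[Conjecture 7]{DM}). We always mean the version for bounded-error randomized algorithms. We fix $\epsilon$ and $\Delta_0$ that serve for both statements.

\section{The up-down walk is torpidly mixing on grid subgraphs}\label{sec:grid}

Our example has two families of nearly balanced plans. Planarity prevents the walk from passing between them unless a constant fraction of the districts are unbalanced at the same time. Crossing paths are a familiar source of bottlenecks; see Randall \cite{Ran}.

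\begin{definition}[Slit grid]
Let $k\ge2$, let $s\ge320000k^2$ be a multiple of $8$, and put $M=s^2/32$. Take the grid $\{1,\dots,2k\}\times\{-k,\dots,k\}$ and delete the horizontal edges of its middle row. The $2k$ vertices of that row are the \emph{terminals}. From left to right, give $\lceil k/2\rceil$ terminals the label $5$, then $\lfloor k/2\rfloor$ the label $6$, then $\lceil k/2\rceil$ the label $8$, and then $\lfloor k/2\rfloor$ the label $7$.

Subdivide every edge into a path of length $s$, and call the result the \emph{frame}. The graph $G_{k,s}$ is obtained by attaching to each terminal with label $a$ a path of $aM$ new vertices, called its \emph{tail}.
\end{definition}

The graph $G_{k,s}$ is an induced subgraph of $\Z^2$. To see this, scale the grid by $s$. The tail of the terminal $(si,0)$ starts at $(si+1,0)$ and snakes along the even rows of the box $[si+2,si+s-2]\times[0,s-2]$. These rows hold at least $s^2/4=8M$ vertices.

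The original grid has at most $5k^2$ vertices, and at most twice as many edges as vertices. Hence the frame has $n_0\le10k^2s\le M/1000$ vertices, $n=13kM+n_0$, and $m-n\le5k^2$.

\begin{theorem}\label{thm:grid}
For every $c\ge0$, the up-down walk on the $k$-forests of $G_{k,s}$ has
\[
\tmix\ge\tfrac14\,e^{ck/4000}\,(2n)^{-6k^2}.
\]
For the smallest allowed $s$ we have $n=O(k^5)$, and $\tmix\ge2^{\Omega(ck)}$ whenever $c$ is at least a sufficiently large constant times $k\log k$.
\end{theorem}

A balanced district should pair a $5$ with an $8$, or a $6$ with a $7$. Pairs of the two kinds must be joined on opposite sides of the middle row. To exchange the two sides, the walk must first break about half of the pairs.

\begin{proof}
Call a component of a $k$-forest $F$ \emph{matched} if it contains exactly two terminals and their labels sum to $13$. Let $g(F)$ count the matched components. The path between the terminals of a matched component meets no other terminal, so it lies in the upper or the lower half-plane. Call the component \emph{positive} if it is an upper $\{5,8\}$ pair or a lower $\{6,7\}$ pair, and \emph{negative} otherwise.

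Suppose $g(F)>(k+1)/2$. Then both kinds of pair occur. A $\{5,8\}$ path and a $\{6,7\}$ path have interleaved endpoints, so they would meet if they used the same half-plane. Hence all matched components of $F$ have the same sign. Let $\Omega_+$ and $\Omega_-$ be the two resulting classes, and let $\Omega_0=\{F:g(F)\le(k+1)/2\}$.

First, we show that no swap leads from $F\in\Omega_+$ to $F'\in\Omega_-$. Suppose one does. Only one edge of $F'$ is new, so at least $g(F')-1$ of its matched paths lie in $F$. No endpoint of such a path lies in a matched component of $F$. Otherwise the path would be the path of that component, and would be both positive and negative. Counting terminals gives $2(g(F')-1)+2g(F)\le2k$. This contradicts $g(F)+g(F')>k+1$.

Second, each of $\Omega_+$ and $\Omega_-$ contains a forest with $X(F)\ge(13M)^k$. Join the $\{5,8\}$ pairs by nested paths on one side and the $\{6,7\}$ pairs by nested paths on the other. Then add the tails and extend to a $k$-forest.

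Third, we bound $X(F)$ for $F\in\Omega_0$. There are at least $(k-1)/2\ge k/4$ unmatched components, of three types:
\begin{enumerate}
\item[(i)] The component lies inside a tail, and so has at most $8M$ vertices.
\item[(ii)] It contains some terminal without the whole of its tail. That tail contains a component of type (i), so this type is no more frequent than type (i).
\item[(iii)] It meets the frame and contains the whole tail of each of its terminals. Its labels do not sum to $13$, because only $5+8$ and $6+7$ do. So its size is at most $12M+n_0$ or at least $14M$.
\end{enumerate}
Put $x_i=|P_i|/(13M)$. At least $k/8$ components have $x_i\le12.001/13$ or $x_i\ge14/13$. For these, $x_i-1-\ln x_i\ge1/400$, and for all others $x_i-1-\ln x_i\ge0$. Since $\sum_i(x_i-1)=n_0/(13M)\le1/13000$, we get
\[
\ln\frac{X(F)}{(13M)^k}=\sum_i\ln x_i\le\frac1{13000}-\frac k{3200}\le-\frac k{4000}.
\]
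A $k$-forest omits $m-n+k\le6k^2$ of the $m\le2n$ edges, so $|\Omega_0|\le(2n)^{6k^2}$. Lemma~\ref{lem:mc}(a) finishes the proof.
\end{proof}

\section{Sampling from $\mu^c_{G,k}$ is hard on general graphs}\label{sec:hard}

We now encode the independent sets of a graph $H$ with $\Theta(ck)$ vertices in the $c$-biased distribution. This gives two theorems, in which $c_0$ and $\delta$ are positive absolute constants. A \emph{sampler} is a randomized algorithm whose output is within total variation distance $1/4$ of $\mu^c_{G,k}$.

\begin{theorem}\label{thm:general}
For all $c\ge c_0$ and $k\ge2$, there is a graph with $O(c^2k)$ vertices on which the up-down walk has $\tmix\ge2^{\delta ck}$.
\end{theorem}

\begin{theorem}\label{thm:hard}
The following hold for samplers on general connected graphs.
\begin{enumerate}
\item[(a)] Fix a rational $c\ge c_0$, and let $k$ be part of the input. There is no polynomial-time sampler unless $\mathrm{NP}=\mathrm{RP}$. Under Gap-ETH there is none with running time $2^{\delta ck}\poly(n)$.
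\item[(b)] Fix $k\ge2$, and let the integer $c$ be part of the input. Under Gap-ETH there is no sampler with running time $2^{\delta ck}\poly(n)$.
\item[(c)] Fix $k\ge2$ and a function $b(n)=\omega(\log n)$. Under Gap-ETH there is no $\poly(n)$-time sampler for the inputs with integer $c\le b(n)$.
\end{enumerate}
\end{theorem}

\begin{definition}[Encoding graph]
Let $H$ be a loopless multigraph with $N$ vertices, edge set $E_H$ and maximum degree at most $\Delta$, where $\Delta\ge1$. Let $K=k-1\le N$. For an integer $L\ge2$, put $M=6L^2$ and $A=\lceil3cL\rceil$. The graph $G_H$ consists of the vertices of $H$ and the following.
\begin{itemize}
\item A \emph{root} $z$, joined to each $v\in V(H)$ by $2L$ paths of length two. We call their inner vertices \emph{midpoints}.
\item For each edge $uv$ of $H$, a \emph{token} adjacent to $u$ and $v$ and carrying $M-1$ leaves.
\item $K$ \emph{hubs}, each carrying $A-1$ leaves. We split $V(H)$ into $K$ nonempty groups of size at most $2N/K$, and join the $i$-th hub to every vertex of the $i$-th group.
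\end{itemize}
So far there are $n_0=KA+(2L+1)N+M|E_H|$ vertices besides $z$. Finally, we attach leaves to $z$ until the graph has a prescribed number $n$ of vertices.
\end{definition}

For a $k$-forest $F$ of $G_H$, let $I(F)$ be the set of $v\in V(H)$ for which $F$ contains one of the length-two paths from $v$ to $z$. For $I\subseteq V(H)$, let $e(I)$ count the edges of $H$ inside $I$, and put $\sigma(I)=|I|-e(I)$. Deleting one end of each such edge shows that $\sigma(I)$ is at most the independence number $\alpha(H)$.

Each vertex of $I(F)$ multiplies the number of forests by $L$. On the other hand, the bias rewards moving tokens from the large district of $z$ to the small districts of the hubs, and a token with both ends in $I(F)$ cannot be moved there. The result is that $\pi$ favors large independent sets.

\begin{lemma}\label{lem:encode}
Let $0<\gamma<1$, $L=\lceil e^{(\Delta+8)/\gamma}\rceil$ and $C=8\Delta^2L^2$. Suppose that
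\[
K\le N,\qquad cK\ge CN,\qquad (c+1)n_0\le n\le2^cN .
\]
Then, for every independent set $J$ of $H$,
\[
\pi\big(\sigma(I(F))\le|J|-\gamma N\big)\le e^{-2N}\,\pi\big(I(F)=J\big).
\]
\end{lemma}

\begin{proof}
The hypotheses give $c\ge C\ge4eL$. Put $\beta=c/A$ and $\theta=(eM/A)^c$. Then
\[
\beta(2L+1)\le1,\qquad \beta M\ge L\ge\ln L,\qquad M/A\le2L/c,\qquad\theta\le2^{-c}.
\]
Let $Z(I)$ be the sum of $X(F)^c$ over the forests with $I(F)=I$, and let $Z_*=n^cA^{cK}4^{LN}e^{\beta M|E_H|}$.

First, we bound $Z(I)$ from above. The component of $z$ contributes at most $n^c$ to $X(F)^c$. Call any other component $P$ \emph{small} if $|P|\le M$, and \emph{large} otherwise. A small component has $|P|^c\le\theta(A/e)^c$. A large one has $|P|^c\le(A/e)^ce^{\beta|P|}$, because $x\le e^{x-1}$.

A large component containing a token or one of its leaves also contains an end of the token's edge, and that end is not in $I$. So the large components have at most $KA+(2L+1)N+M(|E_H|-e(I))$ vertices in total. If $F$ has $j(F)$ small components, it follows that
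\[
X(F)^c\le n^cA^{cK}e^{N}e^{\beta M|E_H|}L^{-e(I)}\,\theta^{j(F)} .
\]

Every isolated leaf or midpoint is a small component. We can therefore bound $\sum_F\theta^{j(F)}$ by making the following choices independently.
\begin{itemize}
\item Each leaf is attached or isolated, giving a factor $1+\theta$.
\item For $v\notin I$, each of its midpoints has one edge or none, giving $(2+\theta)^{2L}$.
\item For $v\in I$, exactly one midpoint has both edges, giving $2L(2+\theta)^{2L-1}\le L(2+\theta)^{2L}$.
\item The remaining $2|E_H|+N\le(\Delta+1)N$ edges give a factor $2$ each.
\end{itemize}
The product is at most $L^{|I|}4^{LN}(1+\theta)^ne^{(\Delta+1)N}$. Since $\theta n\le N$,
\begin{equation}\label{eq:up}
Z(I)\le Z_*L^{\sigma(I)}e^{(\Delta+3)N}.
\end{equation}

Second, we bound $Z(J)$ from below. Attach every leaf, join each $v\notin J$ to its hub, and join each token to one of its ends outside $J$. There are $L^{|J|}4^{LN}$ ways to choose the midpoint edges so that no midpoint is isolated and the result is a $k$-forest with $I(F)=J$.

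In each of these forests, the component of $z$ contributes at least $(n-n_0)^c\ge n^c/e$. Suppose the component of the $i$-th hub has $t_i$ tokens. Then $t_i\le2\Delta N/K$ and $\sum_it_i=|E_H|$. Using $\ln(1+x)\ge x-x^2/2$ for $x\ge0$,
\[
\sum_{i=1}^Kc\ln\frac{A+Mt_i}A\ge\beta M|E_H|-\frac{cK}2\Big(\frac{4\Delta LN}{cK}\Big)^2\ge\beta M|E_H|-N .
\]
Hence $Z(J)\ge Z_*L^{|J|}e^{-2N}$. Summing \eqref{eq:up} over the at most $2^N$ sets with $\sigma(I)\le|J|-\gamma N$ gives at most $L^{-\gamma N}e^{(\Delta+6)N}Z(J)\le e^{-2N}Z(J)$.
\end{proof}

For fixed $\Delta$ and $\gamma$, the first two hypotheses give $n_0=O(cK)$ and $K\le N$. Thus the \emph{default size} $n=\lceil(c+1)n_0\rceil=O(c^2k)$ satisfies the third hypothesis once $c$ exceeds a constant. The two theorems now follow by arguments familiar from the hard-core model: a bottleneck on bipartite expanders \cite{DFJ}, and a reduction from gap optimization \cite{LV}.

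\begin{proof}[Proof of Theorem~\ref{thm:general}]
There is a constant $h\in(0,1)$ with the following property. For every large $r$, some $3$-regular bipartite multigraph $H$ with sides $V_1,V_2$ of size $r$ has at least $h\min\{|S|,2r-|S|\}$ edges leaving every vertex set $S$. The union of three random perfect matchings is a standard example; see \cite{HLW} for background.

Take $\Delta=3$, $\gamma=h/12$, $r=\lfloor cK/(2C)\rfloor$ and $N=2r$. If $c_0$ is large, Lemma~\ref{lem:encode} applies with the default size, and $N=\Omega(ck)$.

Put $D(F)=|I(F)\cap V_1|-|I(F)\cap V_2|$. Define $\Omega_+,\Omega_0,\Omega_-$ by $D\ge2$, $|D|\le1$ and $D\le-2$. A swap changes $D$ by at most $2$, so it cannot join $\Omega_+$ to $\Omega_-$.

Let $F\in\Omega_0$ and $I=I(F)$. The set $S=(I\cap V_1)\cup(V_2\setminus I)$ has between $r-1$ and $r+1$ vertices. The edges leaving $S$ are those with both ends in $I$ or neither end in $I$. Therefore
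\[
h(r-1)\le e(I)+\big(3r-3|I|+e(I)\big)\le3\big(r-\sigma(I)\big),
\]
and so $\sigma(I)\le r-\gamma N$. Applying Lemma~\ref{lem:encode} with $J=V_1$ and with $J=V_2$ gives $\pi(\Omega_0)\le e^{-2N}\pi(\Omega_\pm)$. By Lemma~\ref{lem:mc}(a), $\tmix\ge e^{2N}/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given a Gap-3SAT instance with $\ell$ clauses, let $H$ have a vertex for each occurrence of a literal. Join two occurrences if they lie in the same clause or contradict each other. Then $\ell\le N\le3\ell$, the degree of $H$ is bounded by a constant $\Delta$, and $\alpha(H)$ is the largest number of clauses that can be satisfied together.

Take $\gamma=\epsilon/3$ and any parameters allowed by Lemma~\ref{lem:encode}. Sample a forest $F$ of $G_H$, and accept if $\sigma(I(F))\ge(1-\epsilon)\ell$. A no-instance is never accepted. For large $N$, a satisfiable instance is accepted with probability at least $3/4-e^{-2N}\ge2/3$.

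For (a), take $K=\lceil CN/c\rceil$, which is at most $N$ when $c_0\ge C$. For (b), take $c=\lceil CN/K\rceil$. In both cases use the default size, which is polynomial in $N$. For large $N$ the hypotheses of the lemma hold and
\[
ck\le2cK\le2(C+1)N\le6(C+1)\ell .
\]
This proves (a) and (b) for any $\delta<\delta_0/(6C+6)$.

For (c), choose $c$ as in (b), but take $n=2^{\lceil\eta N\rceil}$ for a constant $0<\eta<C/K$. For large $N$ this size is allowed by the lemma, and $c=O(\log n)$ is at most $b(n)$. A polynomial-time sampler would solve Gap-3SAT in time $2^{O(\eta\ell)}$. For small $\eta$ this contradicts Gap-ETH.
\end{proof}

\section{A sampling algorithm with the optimal dependence on $c$}\label{sec:alg}

The algorithm is importance resampling \cite{Rub} from the unbiased distribution. We count arithmetic on the weights at unit cost. For integer $c$ the weights have $O(ck\log n)$ bits, so this convention does not affect the bound.

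\begin{definition}[Resampling algorithm]
Draw $R$ independent uniform $k$-forests. Return one of them, chosen with probability proportional to $X(F)^c$.
\end{definition}

\begin{theorem}\label{thm:alg}
For every connected graph and every $c>0$,
\begin{equation}\label{eq:rh}
\frac{Z_0Z_{2c}}{Z_c^2}\le\Lambda:=(9/2)^{\lceil c\rceil k}(nm)^{2k}.
\end{equation}
Consequently, $\mu^c_{G,k}$ can be sampled within total variation distance $\varepsilon$ in time $(2^cn)^{O(k)}\poly(1/\varepsilon)$.
\end{theorem}

The weights $X(F)^c$ can differ by a factor $n^{\Theta(ck)}$. Inequality \eqref{eq:rh} says that their sum is nevertheless not dominated by very rare forests. The reason is that a large subtree contains two edge-disjoint large subtrees, and these are negatively correlated. Hutchcroft \cite{Hut} uses such a splitting, with the BK inequality, to control the largest cluster in percolation. We count subtrees through marked vertices, so that Lemma~\ref{lem:ust}(a) is all we need.

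For a spanning tree $T$, let $\Psi(T)$ be the maximum of $X(F)$ over the $k$-forests $F\subseteq T$, and fix a maximizer $F_T$. Equivalently, $\Psi(T)$ is the largest product of the sizes of $k$ vertex-disjoint subtrees of $T$.

\begin{definition}[Witness]
Let $q\ge1$ be an integer. A \emph{$q$-witness} $(U,W)$ consists of tuples $U_1,\dots,U_k\in V(G)^q$ of \emph{marks} and vertex-disjoint trees $W_1,\dots,W_k$ in $G$, where $W_i$ contains all marks of $U_i$ and no proper subtree of $W_i$ does. We also write $W$ for the set of all their edges. Let $\Phi_q(T)$ count the $q$-witnesses with $W\subseteq T$.
\end{definition}

Inside a given tree $T$, the marks determine the witness. Each such witness extends to a $k$-forest in $T$, so
\begin{equation}\label{eq:phi}
\Psi(T)^q\le\Phi_q(T)\le k!\sum_{F\subseteq T}X(F)^q\le n^k\Psi(T)^q .
\end{equation}

\begin{lemma}\label{lem:moment}
For a uniform spanning tree, $\E\Psi^{2q}\le(9/2)^{qk}(\E\Phi_q)^2$.
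\end{lemma}

\begin{proof}
Every tree with $r$ vertices has edge-disjoint subtrees $A,B$ with $|A||B|\ge2r^2/9$. To find them, take a vertex $v$ whose branches all have at most $r/2$ vertices. Start from $A=\{v\}$ and add branches, largest first, until $|A|\ge r/3$. Let $B$ consist of $v$ and the other branches. Then $|B|\ge r/3$ and $|A|+|B|=r+1$, which gives the bound.

Split the $i$-th component of $F_T$ in this way into $A_i$ and $B_i$. Any choice of $U_i\in A_i^q$ and $U_i'\in B_i^q$ for all $i$ gives two edge-disjoint witnesses in $T$. So $T$ contains at least $(2/9)^{qk}\Psi(T)^{2q}$ ordered pairs of edge-disjoint witnesses. By Lemma~\ref{lem:ust}(a), the expected number of such pairs is
\[
\sum_{\substack{(U,W),(U',W')\\W\cap W'=\emptyset}}p(W\cup W')\le\Big(\sum_{(U,W)}p(W)\Big)^2=(\E\Phi_q)^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $q=\lceil c\rceil$. As in \cite{CLLV,CPT}, we compare forests with trees. Each $k$-forest lies in between $1$ and $\binom m{k-1}$ spanning trees, and each spanning tree contains at most $n^{k-1}$ $k$-forests. With \eqref{eq:phi}, this gives
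\[
Z_0\le\tau n^{k-1},\qquad Z_{2q}\le\tau n^{k-1}\E\Psi^{2q},\qquad\tau\,\E\Phi_q\le km^{k-1}Z_q .
\]
Lemma~\ref{lem:moment} now yields $Z_0Z_{2q}\le\Lambda Z_q^2$. The function $t\mapsto\ln Z_t$ is convex, so $\ln Z_{2t}-2\ln Z_t$ is nondecreasing for $t\ge0$. This proves \eqref{eq:rh}.

Put $w(F)=Z_0\pi(F)$. Its mean is $1$ under the uniform distribution, and at most $\Lambda$ under $\pi$ by \eqref{eq:rh}. Let $S$ be the sum of $w$ over $R-1$ independent uniform forests. By Jensen's inequality, the algorithm returns $F$ with probability
\[
\frac R{Z_0}\,\E\frac{w(F)}{w(F)+S}\ge\pi(F)\frac R{w(F)+R}\ge\pi(F)\Big(1-\frac{w(F)}R\Big).
\]
Its total variation error is therefore at most $\Lambda/R$.

Take $R=\lceil2\Lambda/\varepsilon\rceil$. Generate each uniform forest to within distance $\varepsilon/(2R)$ by the up-down walk with $c=0$. This takes $\poly(n,\log(R/\varepsilon))$ time per forest \cite{ALOV,CLLV}.
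\end{proof}

\section{A faster mixing bound for the up-down walk}\label{sec:mix}

\begin{theorem}\label{thm:mix}
For every connected graph and every $c\ge2$, the up-down walk has $\tmix\le(2^cn)^{O(k\log c)}$.
\end{theorem}

Fix $q=\lceil c\rceil$. In this section, $\lesssim$ hides a factor $(2^qn)^{O(k\log q)}$.

We first work with spanning trees weighted by $\Phi_q$. This measure is a mixture of uniform spanning trees conditioned on a witness, and Lemma~\ref{lem:ust}(c) controls each part of the mixture. To compare different parts, we start from an unconditioned tree with large $\Psi$ and insert a witness one edge at a time. We show that $\Psi$ stays large along the way, and that no tree is visited too often.

\begin{lemma}\label{lem:insert}
Let $T,T'$ be spanning trees, and let $T'\setminus T\subseteq D\subseteq T'$. Suppose the edges of $D$ form at most $k$ trees, each of maximum degree at most $q$. Then $\Psi(T')\ge\Psi(T)/\kappa$, where $\kappa=(2q+4)^k$.
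\end{lemma}

\begin{proof}
Delete at most $k-1$ edges of $T'\setminus D$ so as to separate the trees of $D$. Also delete the at most $k-1$ edges of $T'\setminus D$ that are not in $F_T$. Call the resulting forest $Q$, and call the components of $Q\setminus D$ \emph{atoms}.

Each atom lies in one component of $F_T$ and contains at most one vertex incident with $D$. So contracting the atoms turns $Q$ into a forest $\bar Q$ with at most $2k$ trees and maximum degree at most $q$. Weight its vertices by the atom sizes $w_1\ge w_2\ge\cdots$. There are at least $k$ atoms. Put
\[
r=\sum_{j\ge k}w_j,\qquad y=\max\Big\{w_k,\frac r{(2q+3)k}\Big\},\qquad Y=\prod_{j=1}^k\max\{w_j,y\}.
\]

First, we show that $\Psi(T)\le\kappa Y$. Suppose the component $P_i$ of $F_T$ contains $h_i$ of the first $k-1$ atoms and $r_i$ further vertices. Let $u_i$ be the maximum of $y$ and the size of its largest atom. Then $|P_i|\le u_i(h_i+r_i/y)$. We have $\prod_iu_i\le Y$ and $\sum_i(h_i+r_i/y)\le(2q+4)k$, so the claim follows from the AM--GM inequality.

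Second, we show that $\Psi(T')\ge Y$. If $y=w_k$, use the $k$ largest atoms. Otherwise fewer than $k$ atoms have weight at least $y$. Removing them from $\bar Q$ leaves at most $(q+2)k$ trees, with total weight at least $r=(2q+3)ky$.

Root these trees, and repeatedly cut off a minimal rooted subtree of weight at least $y$. Each piece weighs less than $(q+1)y$, and less than $y$ remains in each tree. Hence we obtain at least $k$ pieces. The removed atoms, together with enough of the pieces, give $k$ disjoint subtrees of $T'$ whose sizes have product at least $Y$.
\end{proof}

Next we order the edges of a $q$-witness $(U,W)$. Root $W_i$ at the first entry of $U_i$ and search it depth first. Visit the children of each vertex in nondecreasing order of the number of marks in their subtrees, counted with multiplicity. Rank the marks of $U_i$ by time of discovery, breaking ties by position.

We interleave the $k$ searches in rounds $j=1,\dots,q-1$. In round $j$ we advance each search in turn until its $(j+1)$-st mark has been discovered. Every leaf is a mark, so all edges are eventually traversed. Let $W^t$ be the first $t$ distinct edges traversed, and define
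\[
\rho(T)=\sum_{(U,W)}\ \sum_{t=1}^{|W|}\one[W^t\subseteq T]\,\frac{p(W)}{p(W^t)},\qquad x=(\E\Psi^q)^{1/q}.
\]

\begin{lemma}\label{lem:load}
Every spanning tree $T$ satisfies $\rho(T)\lesssim\max\{\Psi(T),x\}^q$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ust}(a), $p(W)/p(W^t)\le p(W\setminus W^t)$. So $\rho(T)$ is at most the expected number of triples $(U,W,t)$ with $W^t\subseteq T$ and $W\setminus W^t\subseteq T^\circ$, where $T^\circ$ is a uniform spanning tree. We count these triples for fixed $T^\circ$, with step $t$ in a fixed round $j$.

Call the $j$ lowest-ranked marks of each $U_i$ \emph{early}, and the others \emph{late}. Let $v_i$ be the last vertex of $W_i$ discovered by step $t$. All early marks have been discovered, and each late mark is at $v_i$ or undiscovered. The traversed part of $W_i$ is the smallest subtree of $T$ containing $v_i$ and the early marks.

The rest of $W_i$ consists of vertex-disjoint \emph{pieces}. One is $v_i$ with its descendants. For each proper ancestor $u$ of $v_i$ with undiscovered children, there is another, formed by $u$ and the subtrees of those children. At such a vertex $u$, the child leading to $v_i$ holds at most half of the marks in the subtree of $u$. So $W_i$ has at most $d=1+\lfloor\log_2q\rfloor$ pieces. Each piece is the smallest subtree of $T^\circ$ containing its top vertex and its late marks.

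The triple is therefore determined by the following data.
\begin{itemize}
\item The positions of the early marks in the tuples, with at most $2^{qk}$ choices.
\item The early marks, with at most $\Phi_j(T)\le n^k\Psi(T)^j$ choices.
\item For each $i$, the top vertices of its pieces, starting with $v_i$. There are at most $n^{dk}$ choices.
\item Fewer than $dk$ edges of $T^\circ$ whose deletion leaves one piece in each component. There are at most $n^{dk}$ choices.
\item The late marks. Those of $U_i$ lie in the at most $d$ components that contain its top vertices. Taking the largest such component for each $i$ gives $k$ disjoint subtrees of $T^\circ$. Hence there are at most $(d^k\Psi(T^\circ))^{q-j}$ choices.
\end{itemize}
Thus $\rho(T)\lesssim\sum_{j=1}^{q-1}\Psi(T)^j\,\E\Psi^{q-j}$. By Jensen's inequality, $\E\Psi^{q-j}\le x^{q-j}$.
\end{proof}

\begin{lemma}\label{lem:tree}
For every function $f$ on spanning trees, there is a number $a$ such that
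\[
\sum_T\Psi(T)^q(f(T)-a)^2\lesssim\mathcal D(f):=\sum_{T\sim T'}\min\{\Psi(T),\Psi(T')\}^q(f(T)-f(T'))^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G=\{T:\Psi(T)^q\ge x^q/2\}$ and $a=\E[f\mid\mathcal G]$. Lemma~\ref{lem:moment}, \eqref{eq:phi} and the Paley--Zygmund inequality give $1/\Pr[\mathcal G]\lesssim1$.

Fix a witness $(U,W)$ with $r<n$ edges. Applying Lemma~\ref{lem:ust}(b) repeatedly, couple trees $T_0,\dots,T_r$ so that $T_t$ is uniform among the trees containing $W^t$, consecutive trees are equal or differ by a swap, and $T_t\subseteq T_0\cup W^t$. Here $T_0$ is an unconditioned uniform tree. Then
\[
\E f(T_r)-a=\E\big[\E f(T_r)-f(T_r)\mid T_0\in\mathcal G\big]+\E\big[f(T_r)-f(T_0)\mid T_0\in\mathcal G\big].
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:two}
\E(f(T_r)-a)^2\lesssim\Var f(T_r)+\sum_{t=1}^r\E\big[(f(T_t)-f(T_{t-1}))^2\,\one[T_0\in\mathcal G]\big].
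\end{equation}

Multiply \eqref{eq:two} by $\tau p(W)$ and sum over all witnesses. The left side becomes $\sum_T\Phi_q(T)(f(T)-a)^2$. By \eqref{eq:phi}, this is at least the sum we wish to bound.

By Lemma~\ref{lem:ust}(c), the variance terms contribute at most
\[
n\sum_{T\sim T'}\#\{(U,W):W\subseteq T\cap T'\}\,(f(T)-f(T'))^2\le n^{k+1}\mathcal D(f).
\]

If $T_0\in\mathcal G$, then Lemma~\ref{lem:insert} with $D=W^t$ gives $\Psi(T_t)\ge x/(2\kappa)$. Also, $\Pr[T_t=T]=\one[W^t\subseteq T]/(\tau p(W^t))$. So the remaining terms contribute at most
\[
\sum_{T:\,\Psi(T)\ge x/(2\kappa)}\rho(T)\sum_{T':\,T'\sim T}(f(T)-f(T'))^2 .
\]
For these trees $T$, Lemma~\ref{lem:load} gives $\rho(T)\lesssim\Psi(T)^q$. Lemma~\ref{lem:insert}, with $D$ a single edge, gives $\Psi(T)\le\kappa\Psi(T')$. The sum is therefore $\lesssim\mathcal D(f)$.
\end{proof}

To pass from trees to forests, we need to move the cut edges without losing much weight.

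\begin{lemma}\label{lem:recut}
Let $F,F'$ be $k$-forests in a connected spanning subgraph $\Gamma$ with at most $n$ edges. They are joined by a sequence of swaps inside $\Gamma$ along which $X\ge2^{-k}\min\{X(F),X(F')\}$.
\end{lemma}

\begin{proof}
The forest $F\cap F'$ has at most $2k$ components, which we call \emph{cells}. For a set $S$ of $k$ cells, let $w(S)$ be the product of their sizes. Let $\mathcal B(S)$ consist of the $k$-forests of $\Gamma$ that contain $F\cap F'$ and separate the cells of $S$. These correspond to the spanning trees of the graph obtained by contracting all cells and identifying those of $S$. So $\mathcal B(S)$ is nonempty and connected under swaps, and $X\ge w(S)$ on it.

Suppose $S'$ arises from $S$ by replacing a cell $C$ with a cell $C'$. Take a $(k+1)$-forest of $\Gamma$ that contains $F\cap F'$ and separates the cells of $S\cup S'$. Adding an edge that leaves the component of $C'$ gives a member of $\mathcal B(S)$. Doing the same for $C$ gives a member of $\mathcal B(S')$. These two forests are equal or differ by a swap.

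Now let $S$ contain the largest cell of each component of $F$. Then $F\in\mathcal B(S)$, and $w(S)\ge2^{-k}X(F)$ by the AM--GM inequality. We can replace cells one at a time, never decreasing $w$, until we reach a fixed set of $k$ largest cells. Doing the same from $F'$ completes the path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Let $g$ be a function on $k$-forests. Apply Lemma~\ref{lem:tree} to $f(T)=g(F_T)$, and choose for each $k$-forest $F$ a spanning tree $T(F)\supseteq F$. Each tree is chosen at most $n^k$ times, and $X(F)\le X(F_{T(F)})=\Psi(T(F))$. Hence
\[
\sum_FX(F)^q(g(F)-a)^2\lesssim\sum_FX(F)^q\big(g(F)-g(F_{T(F)})\big)^2+\mathcal D(f).
\]
Every term on the right has the form $\min\{X(F),X(F')\}^q(g(F)-g(F'))^2$ for a pair covered by Lemma~\ref{lem:recut}, and each pair occurs at most $n^{O(k)}$ times.

Join each pair by a simple path from that lemma, and apply the Cauchy--Schwarz inequality along it. The path has length at most $n^k$. Each swap lies on at most $n^{O(k)}$ paths, because the ends of a path are within $k$ swaps of every forest on it. Since $X^c\le X^q\le n^kX^c$, we conclude that
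\begin{equation}\label{eq:poin}
\Var_\pi g\lesssim\sum_{F\sim F'}\min\{\pi(F),\pi(F')\}(g(F)-g(F'))^2 .
\end{equation}

For a set $Y$ of $n-k+1$ edges that contains a $k$-forest, let $\bar g_Y$ be the $\pi$-weighted mean of $g$ over the $k$-forests in $Y$. The transition matrix $P$ of the walk satisfies
\[
\langle g,(I-P)g\rangle_\pi=\frac1{m-n+k}\sum_Y\sum_{F\subseteq Y}\pi(F)(g(F)-\bar g_Y)^2 .
\]
This is at most $\langle g,g\rangle_\pi$, so $P$ has no negative eigenvalue. Each pair $F\sim F'$ lies in exactly one $Y$, and each $Y$ contains at most $n$ of the $k$-forests. So the sum in \eqref{eq:poin} is at most $2nm\langle g,(I-P)g\rangle_\pi$. Finally, $\min_F\pi(F)\ge2^{-m}n^{-ck}$, and Lemma~\ref{lem:mc}(b) gives the theorem.
\end{proof}

\end{document}
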